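\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\def\X{{\bm X}}
\def\Z{{\bm Z}}
\def\x{{\bm x}}
\def\bmu{{\bm\mu}}
\def\ph{{\hat p}}
\def\Rb{{\mathbb R}}
\def\Gc{{\cal G}}
\def\Dc{{\cal D}}
\def\Tc{{\cal T}}
\def\Ec{{\cal E}}
\def\Nc{{\cal N}}
\def\ep{{\varepsilon}}
\def\pf#1{\medskip\noindent{\bf #1.}\ \ }
\def\qed{\hfill$\Box$\medskip}

\begin{document}
\title{The Largest Uniform Improvement over a Set of Means in Predictive Density Estimation for a Chi-squared Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamura and Kubokawa showed that the best equivariant predictive density of a Chi-squared variable can be improved under the Kullback-Leibler loss by using a normal observation with the same unknown scale and an unknown mean in $\Rb^p$. We study the largest risk reduction that a minimax predictive density can guarantee at every scale and every mean in a given set $A$. For fixed $p$ and fixed degrees of freedom, this quantity is comparable to the best constant in a Hardy inequality on the dyadic cubes meeting $A$. It is asymptotic to an explicit multiple of that constant as the constant tends to zero, uniformly in $A$. It is positive exactly when $A$ is porous. Its supremum over sets of dimension at least $p-\delta$ is asymptotic to $\kappa\delta^2/8$ as $\delta\to0$, and its infimum over sets of at most $N$ points is asymptotic to $\pi^2p^2\kappa/\{8(\log N)^2\}$ as $N\to\infty$. Here $\kappa$ is a difference of two trigamma values.
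\end{abstract}

\section{Introduction}
Let $\X\sim{\rm N}_p(\bmu,I_p/\eta)$, $V\sim\chi^2(n_1)/\eta$, and $W\sim\chi^2(n_2)/\eta$ be independent. The numbers $p\ge1$ and $n_1,n_2>0$ are known and are fixed throughout, while $\bmu\in\Rb^p$ and $\eta>0$ are unknown. The density $p_2(\cdot|\eta)$ of $W$ is to be estimated from $(\X,V)$, and a predictive density $\ph$ has risk
\[
R((\bmu,\eta),\ph)=E\Big[\log\frac{p_2(W|\eta)}{\ph(W;\X,V)}\Big].
\]
Put $k=n_1/2$ and $l=n_2/2$. The best equivariant predictive density
\[
\ph_0(w;v)=\frac{1}{B(k,l)}\frac{v^kw^{l-1}}{(v+w)^{k+l}}
\]
ignores $\X$, has a finite constant risk $R_0$, and is minimax. We call $\Delta(\bmu,\eta;\ph)=R_0-R((\bmu,\eta),\ph)$ the gain of $\ph$. Thus $\ph$ is minimax if and only if its gain is nonnegative everywhere.

Hamura and Kubokawa (2020) found hierarchical Bayesian predictive densities which dominate $\ph_0$. Their gains depend only on $\eta\|\bmu\|^2$. Such a gain can be bounded away from zero, uniformly in the unknown scale, only at the single mean $\bmu={\bm0}$. We ask how far this can be improved. For a nonempty set $A\subset\Rb^p$, define
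\[
\Gc(A)=\sup_{\ph\ {\rm minimax}}\ \inf_{\bmu\in A,\ \eta>0}\Delta(\bmu,\eta;\ph).
\]
The supremum is over all minimax predictive densities, whether or not they are equivariant or Bayesian.

The main result, Theorem \ref{thm:main}, determines $\Gc(A)$ up to constant factors for every $A$, and up to a factor $1+o(1)$ when it is small. In that limit it is the product of a geometric quantity and
\[
\kappa=\psi'\Big(\frac{n_1}{2}\Big)-\psi'\Big(\frac{n_1+n_2}{2}\Big),
\]
where $\psi$ is the digamma function. Theorem \ref{thm:porous} shows that a uniform gain is possible exactly on porous sets, and that it is then obtained by putting the distance from $\X$ to $A$ in place of $\|\X\|$ in a formula of Hamura and Kubokawa. In Section \ref{sec:examples} we derive sharp constants for sets of nearly full dimension and for large finite sets.

The use of $\X$ for inference on the scale goes back to Stein (1964) and was developed by Brewster and Zidek (1974) and Kubokawa (1994). Rukhin (1987) examined the size of the improvement, and Maruyama (2026) gives a recent dominance result. Shrinkage toward several targets was introduced for a normal mean by George (1986) and carried over to normal predictive densities by George, Liang and Xu (2006). Those constructions rest on superharmonicity, which is not used here. Marchand and Strawderman (2012) and Kubokawa, Marchand, Strawderman and Turcotte (2013) gave sufficient conditions under which a best equivariant rule stays minimax on a restricted parameter space. For restrictions $\bmu\in A$ in the present model, Theorem \ref{thm:porous} gives a condition which is both necessary and sufficient.

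Several of our tools are known. Bayes risk was related to Fisher information by Brown (1971), and Bickel (1981) used this relation to obtain an eigenvalue as the second-order term of a minimax risk. For gamma prediction without a nuisance mean, Komaki (2026) proved that $\ph_0$ is admissible. Li and Komaki (2026) used the beta-gamma decomposition to bound Bayes risks and to obtain a dominance criterion, and the proofs of Proposition \ref{prp:upper} and Theorem \ref{thm:porous} start from the same decomposition. For Hardy inequalities on trees, see Evans, Harris and Pick (1995). The facts about them that we need are proved in the Appendix.

\section{Predictive Densities}
Write $D(\x)=\inf_{{\bm z}\in A}\|\x-{\bm z}\|$ and $\theta=\eta D(\bmu)^2$. Let $I_q(\cdot,\cdot)$ be the beta distribution function evaluated at $q$. For $\alpha>0$ and $D=D(\x)>0$, define
\begin{equation}
\ph_{A,\alpha}(w;\x,v)=\ph_0(w;v)\frac{I_{D^2/(v+w+D^2)}(\alpha,k+l)}{I_{D^2/(v+D^2)}(\alpha,k)},\label{eq:HK}
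\end{equation}
and let $\ph_{A,\alpha}=\ph_0$ where $D=0$. For $A=\{{\bm0}\}$ this is formula (2.3) of Hamura and Kubokawa (2020), with their hyperparameters $b=1$ and $a=p/2-\alpha$. In particular, (\ref{eq:HK}) integrates to one for each value of $D$.

To attain the sharp constants we let the degrees of freedom depend on the data. For a function $\Phi\ge0$ on $\Rb^p\times\Rb$, define
\[
\ph_\Phi(w;\x,v)=\frac{1}{B(k+\phi,l)}\frac{v^{k+\phi}w^{l-1}}{(v+w)^{k+l+\phi}},\qquad\phi=\Phi(\x,-\log v).
\]

Let $\tau=\log\eta$, $\xi=\log\{(V+W)/V\}$, and $\zeta=-\log\{\eta(V+W)\}$, so that $-\log V=\tau+\zeta+\xi$. The variables $\X$, $\xi$, and $\zeta$ are independent, and the laws of the last two do not involve the parameters. Since $e^{-\xi}\sim{\rm Beta}(k,l)$, we have ${\rm Var}(\xi)=\kappa$. Put $\bar\xi=\xi-E[\xi]$ and $\kappa_\nu=E[\bar\xi^2e^{2\nu|\bar\xi|}]$. The latter is finite for $\nu<k/2$ and tends to $\kappa$ as $\nu\to0$. The gain of $\ph$ given $\X=\x$ is
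\[
g(\x,\tau)=E\Big[\log\frac{\ph(W;\x,V)}{\ph_0(W;V)}\Big]\le R_0,
\]
and $\Delta(\bmu,\eta;\ph)=E[g(\X,\tau)]$. Both $g$ and $\Delta$ are concave in $\ph$. The next two propositions bound $g$ from above and from below.

\begin{prp}\label{prp:upper}
Suppose that $\ph/\ph_0$ is bounded away from zero. Let $u$ be a positive integrable function on $\Rb$ such that $\log u$ is $\nu$-Lipschitz, where $0<\nu<k/2$. Then, for every $\x$,
\[
\int u(\tau)g(\x,\tau)d\tau\le\frac{\kappa_\nu}{2}\int\frac{u'(\tau)^2}{u(\tau)}d\tau.
\]
\end{prp}

\begin{prp}\label{prp:lower}
There are random variables $\zeta_1,\zeta_2$, with laws depending only on $(k,l)$ and with $E[e^{\nu|\zeta_i|}]<\infty$ for $\nu<k$, for which the following holds. If $\Phi(\x,y)\ge0$ is bounded and measurable, and $\partial_y\Phi$ is bounded and continuous in $y$, then $\ph_\Phi$ satisfies
\[
g(\x,\tau)\ge\kappa E\Big[-\partial_y\Phi(\x,\tau+\zeta_1)-\frac12\Phi(\x,\tau+\zeta_2)^2\Big].
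\]
\end{prp}

\section{Conditions and Bounds for Uniform Improvement}
The set $A$ is called porous, with constant $\rho\in(0,1)$, if every ball of every radius $r>0$ contains a ball of radius $\rho r$ disjoint from $A$. Large radii are included. For $p=1$, the middle-third Cantor set and $\{2^j:j\in\mathbb Z\}$ are porous, while $\mathbb Z$ and $\{1,1/2,1/3,\dots\}$ are not.

\begin{thm}\label{thm:porous}
Let $A\subset\Rb^p$ be nonempty.
\begin{itemize}
\item[{\rm(i)}] If $A$ is not porous, then every predictive density $\ph$, minimax or not, satisfies
\[
\sup_{\bmu\in A,\ \eta>0}R((\bmu,\eta),\ph)\ge R_0.
\]
\item[{\rm(ii)}] If $A$ is porous with constant $\rho$, there are $c,\alpha_0>0$, depending only on $(p,n_1,n_2,\rho)$, such that for all $0<\alpha\le\alpha_0$, $\bmu\in\Rb^p$, and $\eta>0$,
\[
\Delta(\bmu,\eta;\ph_{A,\alpha})\ge c\alpha(1+\theta)^{-n_1/2}.
\]
In particular, $\ph_{A,\alpha}$ is minimax and $\Gc(A)>0$.
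\end{itemize}
\end{thm}

Part (i) with $A=\Rb^p\setminus\{{\bm0}\}$ proves the minimaxity of $\ph_0$. It also justifies the remark in the Introduction on gains that depend only on $\eta\|\bmu\|^2$.

We next determine the size of $\Gc(A)$. For $j\in\mathbb Z$, let $\Dc_j$ be the family of half-open cubes $2^{-j}({\bm z}+[0,1)^p)$, ${\bm z}\in\mathbb Z^p$. Let $\Tc$ be the family of all these cubes, of all generations $j$, which meet $A$. Write $|Q|$ for the volume of $Q$. For numbers $d_Q\ge0$, $Q\in\Tc$, of which only finitely many are nonzero, put
\[
\Ec(d)=\sum_{Q\in\Tc}|Q|d_Q^2,\qquad\Nc(d)=\sum_{Q\in\Tc}|Q|\Big(\sum_{S\in\Tc,\,S\supseteq Q}d_S\Big)^2.
\]
The Hardy constant of $A$ is
\[
\Lambda(A)=\inf_{d\ne0}\frac{\Ec(d)}{\Nc(d)}\in[0,1],
\]
where the ratio is zero if $\Nc(d)=\infty$. It does not involve $n_1$ or $n_2$.

\begin{thm}\label{thm:main}
There is $C=C(p,n_1,n_2)$ such that
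\[
C^{-1}\Lambda(A)\le\Gc(A)\le C\Lambda(A)
\]
for every nonempty $A\subset\Rb^p$. Moreover, for every $\ep>0$ there is $\lambda_0=\lambda_0(p,n_1,n_2,\ep)>0$ such that
\[
\Big|\Gc(A)-\frac{\kappa}{2(\log2)^2}\Lambda(A)\Big|\le\ep\Lambda(A)\qquad\text{whenever }\Lambda(A)<\lambda_0.
\]
\end{thm}

The lower bound on $\Gc(A)$ is obtained from a mixture of two densities of the form $\ph_\Phi$, whose gain is positive at every parameter. We do not claim that this mixture is Bayesian or admissible. For a fixed set such as $\{{\bm0}\}$, the theorem does not give the exact value of $\Gc(A)$.

\section{Examples and Sharp Constants}\label{sec:examples}
The order of $\Gc(A)$ can be found by counting cubes. Let
\[
L(A)=\sup_{Q\in\Tc}\frac1{|Q|}\sum_{S\in\Tc,\,S\subseteq Q}|S|\in[1,\infty].
\]
The ratio is the expected number of generations, starting from $Q$, for which the cube containing a uniform random point of $Q$ meets $A$.

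\begin{cor}\label{cor:L}
There is $C=C(p,n_1,n_2)$ such that $C^{-1}L(A)^{-2}\le\Gc(A)\le CL(A)^{-2}$ for every nonempty $A\subset\Rb^p$.
\end{cor}

The Assouad dimension $\dim_{\rm A}A$ is the infimum of those $s$ for which there is a constant $C$ such that, for all $j\in\mathbb Z$ and $n\ge0$, each cube of $\Dc_j$ contains at most $C2^{ns}$ cubes of $\Dc_{j+n}\cap\Tc$. It is at least the Hausdorff dimension, and it is less than $p$ exactly for porous sets (Luukkainen (1998)). A uniform gain is therefore possible on sets of dimension arbitrarily close to $p$. The next result gives its largest size.

\begin{cor}\label{cor:dim}
With $\dim$ denoting either the Hausdorff or the Assouad dimension,
\[
\lim_{\delta\downarrow0}\frac1{\delta^2}\sup\{\Gc(A):\dim A\ge p-\delta\}=\frac\kappa8.
\]
The limit is attained along products of Cantor sets with $\Rb^{p-1}$.
\end{cor}

Finally, suppose that $N$ candidate values of the mean are given. One may center a density of Hamura and Kubokawa at each of them and take the average. Concavity then guarantees a gain of order $1/N$. The optimal guarantee is much larger.

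\begin{cor}\label{cor:N}
We have
\[
\lim_{N\to\infty}(\log N)^2\inf\{\Gc(A):1\le\#A\le N\}=\frac{\pi^2p^2\kappa}{8}.
\]
The limit is attained along cubic grids.
\end{cor}

\section{Appendix}
Section \ref{subsec:lemmas} contains the lemmas, and Section \ref{subsec:proofs} contains the proofs of the results above. Let $A_j$ be the union of the cubes in $\Dc_j\cap\Tc$, so that $A_j\supseteq A_{j+1}$. Let $P_j$ be the operator which averages a function over each cube of $\Dc_j$. Put
\[
h=\log4,\qquad s_j=2^{-j}\sqrt\eta=e^{(\tau-jh)/2},\qquad\Z=\sqrt\eta(\X-\bmu),\qquad T=\log\{\eta D(\X)^2\}.
\]
Given $(d_Q)$, let $d_j(\x)=d_Q$ for $\x\in Q\in\Dc_j\cap\Tc$, let $d_j=0$ outside $A_j$, and let $f_j=\sum_{i\le j}d_i$. Then
\[
\Ec(d)=\sum_j\int d_j^2\,d\x,\qquad\Nc(d)=\sum_j\int_{A_j}f_j^2\,d\x.
\]
Sums over cubes are always restricted to $\Tc$. The positive constants $c$ and $C$ may change from line to line. They depend only on $(p,n_1,n_2)$ unless otherwise stated.

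\subsection{Lemmas}\label{subsec:lemmas}

\begin{lem}\label{lem:dual}
Let $0<\lambda<\Lambda(A)$. There are functions $b_j$, $j\in\mathbb Z$, such that $0\le b_j\le1_{A_j}$ and
\[
b_j\ge\lambda1_{A_j}+P_j(b_{j+1}+b_{j+1}^2).
\]
\end{lem}

\pf{Proof}For $Q\in\Tc$, define
\[
c_Q=\frac1{|Q|}\sup_d\sum_{S\subseteq Q}|S|\Big\{\lambda\Big(1+\sum_{S\subseteq S'\subseteq Q}d_{S'}\Big)^2-d_S^2\Big\}\ge0,
\]
where $d\ge0$ is finitely supported on the subcubes of $Q$. Apply the definition of $\Lambda(A)$ with $1+d_Q$ in place of $d_Q$. This gives
\[
c_Q\le\sup_{t\ge0}\Big\{\frac{\lambda}{\Lambda(A)}(1+t)^2-t^2\Big\}<\infty.
\]
Now fix $d_Q=t$ and optimize separately within each child $Q'\in\Tc$ of $Q$. By homogeneity,
\[
c_Q=\sup_{t\ge0}\{b_Q(1+t)^2-t^2\},\qquad\text{where }b_Q=\lambda+2^{-p}\sum_{Q'}c_{Q'}.
\]
Finiteness forces $b_Q<1$, and then $c_Q=b_Q/(1-b_Q)\ge b_Q+b_Q^2$. Take $b_j=b_Q$ on $Q\in\Dc_j\cap\Tc$ and $b_j=0$ elsewhere.\qed

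\begin{lem}\label{lem:average}
If $F$ is measurable and $0\le F\le2\cdot1_{A_j}$, then
\[
|E[F(\X)-P_jF(\X)]|\le C\min\{1,s_j/\sqrt{1+\theta}\}.
\]
\end{lem}

\pf{Proof}The left-hand side is at most $2$. Let $\varphi$ be the density of $\X$. By the $L^1$ Poincar\'e inequality on each cube, the left-hand side is also at most
\[
2\int_{A_j}|\varphi-P_j\varphi|\,d\x\le C2^{-j}\int_{A_j}\|\nabla\varphi\|\,d\x=Cs_jE[\|\Z\|1_{A_j}(\X)].
\]
If $4ps_j^2\le\theta$, then $\X\in A_j$ implies $\|\Z\|\ge\sqrt\theta/2$, and the last expectation is at most $C/\sqrt{1+\theta}$. Otherwise $1+\theta\le1+4ps_j^2$, and the bound $C\min\{1,s_j\}$ suffices.\qed

\begin{lem}\label{lem:transfer}
Suppose that $|g|\le H$, and write $\Delta(\bmu,\eta)$ for the corresponding gain. Then
\begin{align}
|\Delta(\bmu,\eta)-\Delta(\bmu',\eta)|&\le H\sqrt\eta\,\|\bmu-\bmu'\|,\label{eq:lip}\\
\Big|\int_Q\{\Delta(\x,e^\tau)-g(\x,\tau)\}d\x\Big|&\le CH|Q|\min\{1,e^{(jh-\tau)/2}\},\qquad Q\in\Dc_j.\label{eq:cube}
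\end{align}
\end{lem}

\pf{Proof}By Pinsker's inequality, the $L^1$ distance between the two normal densities is at most $\sqrt\eta\|\bmu-\bmu'\|$. This gives (\ref{eq:lip}). The left-hand side of (\ref{eq:cube}) is at most $H$ times the expected volume of the symmetric difference of $Q$ and $Q+\Z/\sqrt\eta$. That volume is at most $C|Q|\min\{1,2^j\|\Z\|/\sqrt\eta\}$.\qed

\begin{lem}\label{lem:hardy}
Let $A$ be nonempty and let $\delta=p-\dim_{\rm A}A$. Then
\[
{\rm(i)}\quad\frac1{4L(A)^2}\le\Lambda(A)\le\frac3{L(A)^2},\qquad\qquad{\rm(ii)}\quad\Lambda(A)\le(1-2^{-\delta/2})^2\le\frac{(\delta\log2)^2}4.
\]
\end{lem}

\pf{Proof}Write $f_Q=\sum_{S\supseteq Q}d_S$. Telescoping gives $f_Q^2\le2\sum_{S\supseteq Q}d_Sf_S$. If $L(A)<\infty$, it follows that
\[
\Nc(d)\le2L(A)\sum_S|S|d_Sf_S\le2L(A)\sqrt{\Ec(d)\Nc(d)}.
\]
The middle sum is finite, so $\Nc(d)<\infty$ and the first inequality in (i) follows.

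For the second, fix $Q\in\Dc_j\cap\Tc$ and $n\ge0$. Let $d_S=1$ for the cubes $S\subseteq Q$ of generations $j,\dots,j+n$, and $d_S=0$ otherwise. Let $m(\x)$ count those cubes which contain $\x$. Then $\Ec(d)=\int_Qm\,d\x$ and, by Jensen's inequality,
\[
\Nc(d)\ge\frac13\int_Qm^3d\x\ge\frac{\Ec(d)^3}{3|Q|^2}.
\]
Hence $\Lambda(A)\le3\{|Q|/\Ec(d)\}^2$. Let $n\to\infty$ and optimize over $Q$.

For (ii), take $s>2^{\delta/2}$. Set $d_Q=1$, set $d_S=s^i-s^{i-1}$ for $S\subset Q$ of generation $j+i$ with $1\le i\le n$, and set $d_S=0$ otherwise. With $\Nc_n=\sum_{i=0}^ns^{2i}|Q\cap A_{j+i}|$, we have
\[
\Nc(d)\ge\Nc_n,\qquad\Ec(d)\le|Q|+(1-1/s)^2\Nc_n.
\]
Since $p-2\log_2s<\dim_{\rm A}A$, the ratio $\Nc_n/|Q|$ is unbounded as $Q$ and $n$ vary. Thus $\Lambda(A)\le(1-1/s)^2$. Let $s\downarrow2^{\delta/2}$.\qed

\subsection{Proofs}\label{subsec:proofs}

\pf{Proof of Proposition \ref{prp:upper}}We may assume that $\int u=1$. Let $\tau$ have density $u$ and be independent of $(\zeta,\xi)$. For fixed $\x$, write $\ph(W;\x,V)/\ph_0(W;V)=r(\xi,-\log V)$. Under $\ph_0(\cdot;v)$, the variable $\log(1+w/v)$ has the law of $\xi$. Hence $E[r(\xi,y)]=1$ for each fixed $y$.

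Let $U=\log u(\tau+\bar\xi)-\log u(\tau)$. The substitution $t=\tau+\bar\xi$ gives $E[e^U]=1$ and
\[
E[r(\xi,\tau+\zeta+\xi)e^U]=E\Big[\int r(\xi,t+\zeta+E[\xi])u(t)dt\Big]=1.
\]
By Jensen's inequality and $|U|\le\nu|\bar\xi|$,
\[
\int u(\tau)g(\x,\tau)d\tau=E[\log r(\xi,\tau+\zeta+\xi)]\le-E[U]=E[e^U-1-U]\le\frac12E[U^2e^{\nu|\bar\xi|}].
\]
We have $U^2\le\bar\xi^2\int_0^1(u'/u)^2(\tau+s\bar\xi)ds$ and $u(\tau)\le e^{\nu|\bar\xi|}u(\tau+s\bar\xi)$ for $0\le s\le1$. Integrating first in $\tau$ gives the result.\qed

\pf{Proof of Proposition \ref{prp:lower}}The function $\phi\mapsto\log B(k+\phi,l)$ has derivative $-E[\xi]$ at zero. Its second derivative is $\psi'(k+\phi)-\psi'(k+l+\phi)$, which is at most $\kappa$ for $\phi\ge0$ because $\psi'$ is convex. Therefore, with $\phi=\Phi(\x,\tau+\zeta+\xi)$,
\[
\log\frac{\ph_\Phi}{\ph_0}=-\phi\xi-\log\frac{B(k+\phi,l)}{B(k,l)}\ge-\phi\bar\xi-\frac\kappa2\phi^2.
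\]
Let $\xi^*$ be independent of $\zeta$ with density $E[\bar\xi1(\xi>t)]/\kappa$, $t>0$. This is the zero-bias construction of Goldstein and Reinert (1997). By Fubini's theorem, $E[\bar\xi F(\xi)]=\kappa E[F'(\xi^*)]$ whenever $F'$ is bounded and continuous. The density of $\xi^*$ is $O(te^{-kt})$ as $t\to\infty$. The claim follows with $\zeta_1=\zeta+\xi^*$ and $\zeta_2=\zeta+\xi$.\qed

\pf{Proof of Theorem \ref{thm:porous}}For part (i), suppose that the gain of $\ph$ is at least $2G>0$ on $A\times(0,\infty)$. Replace $\ph$ by $(\ph+\ph_0)/2$. Then $-\log2\le g\le R_0$, and the gain on $A\times(0,\infty)$ is at least $G$.

For each $n$ there are $j$ and $Q\in\Dc_j$ with $Q\subset A_{j+2n}$. Indeed, if this failed for some $n$, every dyadic cube would contain a cube of a fixed relative size missing $A$, and $A$ would be porous. On $Q$ we have $D\le\sqrt p\,2^{-j-2n}$. Lemma \ref{lem:transfer} and the boundedness of $g$ give
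\[
\frac1{|Q|}\int_Qg(\x,(j+n)h+t)d\x\ge G-C\min\{1,2^{-n}e^{|t|/2}\},\qquad t\in\Rb.
\]
Integrate against $(\nu/2)e^{-\nu|t|}$ with $0<\nu<k/2$. By Proposition \ref{prp:upper}, the left-hand side then becomes at most $\kappa_\nu\nu^2/2$. Letting $n\to\infty$ and then $\nu\to0$ gives $G\le0$, a contradiction.

For part (ii), assume that $\alpha\le k/2$. The closure of a porous set has no Lebesgue density points, so $D(\X)>0$ almost surely. Let $q(y)=e^y/(1+e^y)$ and $F(y)=I_{q(y)}(\alpha,k+l)$, and let $\xi'$ be an independent copy of $\xi$. The beta-gamma decomposition gives $I_{q(y)}(\alpha,k)=E[F(y-\xi')]$. The variable $T+\zeta=\log\{D(\X)^2/(V+W)\}$ is independent of $\xi$. Hence, by $-\log x\ge1-x$,
\[
\Delta(\bmu,\eta;\ph_{A,\alpha})\ge E[\chi(T+\zeta)],\qquad\chi(y)=\frac{F(y)-E[F(y+\xi-\xi')]}{F(y)}.
\]
Since $\xi-\xi'$ is symmetric, Taylor's formula yields
\[
\chi(y)=-\frac1{F(y)}\int\omega(t-y)F''(t)dt,\qquad\omega(z)=E[(\xi-\xi'-|z|)_+].
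\]
The function $e^{kz}P(\xi>z)$ is bounded above and away from zero on $z\ge0$. Therefore $ce^{-k|z|}\le\omega(z)\le Ce^{-k|z|}$.

Now $F'=q^\alpha(1-q)^{k+l}/B(\alpha,k+l)$ and $-F''\ge(k+l)qF'-\alpha F'$. Also $c\le\alpha B(\alpha,k+l)\le C$, and integrating the beta density over $(0,q/2)$ shows that $cq^\alpha\le F\le1$. Thus $(k+l)q(t)F'(t)/F(y)\ge c\alpha$ for $0\le t\le1$, while for all $t$
\[
\alpha F'(t)/F(y)\le C\alpha^2e^{\alpha(t-y)_+}\min\{1,e^{-(k+l)t}\}.
\]
Integrating against $\omega(t-y)$, we obtain
\begin{equation}
\chi(y)\ge c\alpha e^{-k|y|}-C\alpha^2\min\{1,e^{-ky}\}.\label{eq:chi}
\end{equation}

By porosity, the ball of radius $\eta^{-1/2}$ about $\bmu$ contains a ball of radius $\rho\eta^{-1/2}/2$ on which $\rho/2\le\sqrt\eta D\le1+\sqrt\theta$. The latter ball has probability at least $c\rho^p$. Consequently,
\[
E[e^{-k|T+\zeta|}]\ge c\rho^{p+2k}(1+\theta)^{-k}.
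\]
On the other hand, $e^T\ge\theta/4$ unless $\|\Z\|>\sqrt\theta/2$, so
\[
E[\min\{1,e^{-k(T+\zeta)}\}]\le E[1+e^{-k\zeta}]\,E[\min\{1,e^{-kT}\}]\le C(1+\theta)^{-k}.
\]
Together with (\ref{eq:chi}), these bounds prove (ii) when $\alpha_0$ is a small multiple of $\rho^{p+2k}$.\qed

\pf{Proof of Theorem \ref{thm:main}}Fix $\ep\in(0,1)$ and put $\beta=1+\ep$. Choose $0<\nu<\min\{1,k\}/4$ so small that each of
\[
e^{\nu h},\quad(1+p)^\nu,\quad E[e^{\nu|\zeta_1|}],\quad E[e^{\nu|\zeta_2|}],\quad\kappa_{2\nu}/\kappa
\]
is at most $\beta$. Then every positive function $F$ with $\nu$-Lipschitz logarithm satisfies
\begin{equation}
\beta^{-1}F(t)\le E[F(t+\zeta_i)]\le\beta F(t),\qquad i=1,2.\label{eq:slow}
\end{equation}
In this proof the constants may also depend on $\ep$ and $\nu$, but never on $A$ or $\lambda$. For small $\lambda>0$, put
\[
K(t)=\frac\nu2e^{-\nu|t|},\qquad M=\frac2\nu\log\frac1\lambda,\qquad\gamma=\frac{2\kappa\lambda}{h^2}=\frac{\kappa\lambda}{2(\log2)^2}.
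\]
Note that $e^{-M/2}\le e^{-\nu M}=\lambda^2$. We show that there is $\lambda_0>0$, independent of $A$, such that for $0<\lambda<\lambda_0$,
\begin{align}
\lambda<\Lambda(A)\quad&\Longrightarrow\quad\Gc(A)\ge\beta^{-9}\gamma,\label{eq:low}\\
\lambda>\Lambda(A)\quad&\Longrightarrow\quad\Gc(A)\le\beta^3\gamma.\label{eq:up}
\end{align}
Since $\ep$ is arbitrary and $\Gc(A)\ge0$, letting $\lambda\to\Lambda(A)$ gives the second assertion of the theorem. It also gives the first assertion when $\Lambda(A)<\lambda_0$. When $\lambda_0\le\Lambda(A)\le1$, the first assertion follows from (\ref{eq:low}) with $\lambda=\lambda_0/2$ and from $\Gc(A)\le R_0$.

\medskip\noindent{\it Step 1: a density which gains when $\X$ is very close to $A$.}
Let $\lambda<\Lambda(A)$, take $b_j$ from Lemma \ref{lem:dual}, and define
\[
\Phi_1(\x,y)=\frac2{\beta^3h}\sum_jb_j(\x)\int_{(j-1)h}^{jh}K(y+M-t)dt.
\]
Differentiation and Jensen's inequality give, respectively,
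\[
-\partial_y\Phi_1=\frac2{\beta^3h}\sum_j(b_j-b_{j+1})K(y+M-jh),\qquad\Phi_1^2\le\frac4{\beta^5h}\sum_jb_{j+1}^2K(y+M-jh).
\]
Put $w_j=E[K(\tau+\zeta_1+M-jh)]$. By (\ref{eq:slow}), the same expectation with $\zeta_2$ is at most $\beta^2w_j$. Hence, by Proposition \ref{prp:lower}, the gain $\Delta_1$ of $\ph_{\Phi_1}$ satisfies
\[
\Delta_1\ge\frac{2\kappa}{\beta^3h}\sum_jw_jE[(b_j-b_{j+1}-b_{j+1}^2)(\X)].
\]
We have $w_j\le Ce^{-\nu(\tau+M-jh)}=C\lambda^2s_j^{-2\nu}$. Since $0<2\nu<1$, summing two geometric series gives
\[
\sum_js_j^{-2\nu}\min\{1,s_j/\sqrt{1+\theta}\}\le C(1+\theta)^{-\nu}.
\]
Lemma \ref{lem:dual}, and Lemma \ref{lem:average} with $F=b_{j+1}+b_{j+1}^2$, now yield
\[
\Delta_1\ge\beta^{-3}\gamma h\sum_jw_jP(\X\in A_j)-C\lambda^2(1+\theta)^{-\nu}.
\]
Let $i$ be the least integer with $ih\ge\tau+2M$. We have $A_j\supseteq A_i$ for $j\le i$ and, for small $\lambda$,
\[
h\sum_{j\le i}w_j\ge\beta^{-2}\int_{-\infty}^{ih}K(\tau+M-t)dt\ge\beta^{-2}(1-\lambda^2/2)\ge\beta^{-3}.
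\]
The main term is therefore at least $\beta^{-6}\gamma P(\X\in A_i)$.

Consider the event that $T<-4M$ and $\X\notin A_i$. On this event some coordinate of $\sqrt\eta\X$ lies within $e^{-2M}$ of the lattice $s_i\mathbb Z$. Since $s_i>e^{-M}/2$ and the normal density is unimodal, its probability is at most $2pe^{-2M}(1+1/s_i)\le Ce^{-M}$. The event also implies $\|\Z\|\ge\sqrt\theta-1$, so its probability is at most $C/(1+\theta)$. The geometric mean of the two bounds is at most $C\lambda^2(1+\theta)^{-\nu}$. Thus
\begin{equation}
\Delta_1\ge\beta^{-6}\gamma P(T<-4M)-C\lambda^2(1+\theta)^{-\nu}.\label{eq:D1}
\end{equation}

\medskip\noindent{\it Step 2: a correction for the other values of $\X$.}
Let $K_0(t)=\min\{1,e^{-\nu t}\}$ and $K_1(t)=\min\{K_0(t),e^{\nu(t+4M)}\}$, both extended to $t=-\infty$ by continuity. Define
\[
\Phi_2(\x,y)=\frac{\beta\gamma}{\ep\kappa}\int_{y+\log D(\x)^2}^\infty K_1(t)dt.
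\]
Then $\Phi_2(\x,y)^2\le C\lambda^2M^2K_0(y+\log D(\x)^2)$. By Proposition \ref{prp:lower} and (\ref{eq:slow}), the gain $\Delta_2$ of $\ph_{\Phi_2}$ satisfies
\begin{equation}
\Delta_2\ge(\gamma/\ep)E[K_1(T)]-C\lambda^2M^2E[K_0(T)].\label{eq:D2}
\end{equation}
Let $\ph=(\ph_{\Phi_1}+\ep\ph_{\Phi_2})/\beta$. Since $1(t<-4M)+K_1(t)\ge K_0(t)$, concavity, (\ref{eq:D1}), and (\ref{eq:D2}) give
\[
\Delta(\bmu,\eta;\ph)\ge(\beta^{-7}\gamma-C\lambda^2M^2)E[K_0(T)]-C\lambda^2(1+\theta)^{-\nu}.
\]
Now $E[e^T]\le\inf_{{\bm z}\in A}\eta E[\|\X-{\bm z}\|^2]=p+\theta$. By Jensen's inequality,
\[
E[K_0(T)]\ge E[(1+e^T)^{-\nu}]\ge(1+p+\theta)^{-\nu}\ge\beta^{-1}(1+\theta)^{-\nu}.
\]
As $\lambda M^2\to0$, for small $\lambda$ we obtain $\Delta(\bmu,\eta;\ph)\ge\beta^{-9}\gamma(1+\theta)^{-\nu}$ at every $(\bmu,\eta)$. Thus $\ph$ is minimax, and (\ref{eq:low}) follows because $\theta=0$ for $\bmu\in A$.

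\medskip\noindent{\it Step 3: a prior under which no density gains much.}
Let $\lambda>\Lambda(A)$, and let $\ph$ be minimax with gain at least $G$ on $A\times(0,\infty)$. Replace $\ph$ by $(\ph+\ep\ph_0)/\beta$. Then $|g|\le R_0+\log(\beta/\ep)$, and the gain $\Delta$ is nonnegative everywhere and at least $G/\beta$ on $A\times(0,\infty)$.

Choose $d$, and then a large integer $n$ with $d_j=0$ for $j>n$, such that
\[
\Ec(d)<\lambda\Nc,\qquad\text{where }\Nc=\sum_{j\le n}\int_{A_j}f_j^2\,d\x<\infty.
\]
By telescoping and the Cauchy-Schwarz inequality,
\begin{equation}
\int f_n^2\,d\x\le2\sum_{j\le n}\int d_jf_j\,d\x\le2\sqrt\lambda\,\Nc.\label{eq:trace}
\end{equation}
Let $f(\x,t)$ be the piecewise linear function of $t$ with $f(\x,jh)=f_j(\x)$. It is nondecreasing in $t$ and vanishes for all sufficiently negative $t$. Our prior density for $(\bmu,\tau)$ is
\[
u(\x,\tau)=\int K(\tau-M-t)f(\x,t)^2dt\le f_n(\x)^2.
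\]
Only the bounded set of $\x$ with $f_n(\x)>0$ matters below. For such $\x$, the function $\log u(\x,\cdot)$ is $\nu$-Lipschitz, and the Cauchy-Schwarz inequality gives
\[
\int\frac{(\partial_\tau u)^2}ud\tau\le4\int(\partial_tf)^2dt=\frac4h\sum_jd_j(\x)^2.
\]
For $0<r\le\nu$, the function $u_r=ue^{-r|\tau|}$ is integrable and its logarithm is $2\nu$-Lipschitz in $\tau$. By Minkowski's inequality,
\[
\Big\{\int\frac{(\partial_\tau u_r)^2}{u_r}d\tau\Big\}^{1/2}\le\Big\{\frac4h\sum_jd_j^2\Big\}^{1/2}+\sqrt{2r}f_n.
\]
Applying Proposition \ref{prp:upper} for each $\x$, we find that
\begin{equation}
\limsup_{r\downarrow0}\iint u_rg\,d\tau d\x\le\frac{2\beta\kappa}h\Ec(d)\le\beta\gamma h\Nc.\label{eq:ug}
\end{equation}

We next replace $g$ by $\Delta$. The distribution function $\bar K$ of $K$ satisfies $\bar K(s)\le e^{\nu s}$, and
\[
u(\x,\tau)=\int\bar K(\tau-M-t)\,\partial_t(f^2)(\x,t)dt.
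\]
For $(j-1)h<t<jh$, the function $\partial_t(f^2)(\cdot,t)$ is nonnegative and constant on each cube of $\Dc_j$. Hence, by (\ref{eq:cube}) and (\ref{eq:trace}),
\[
\int\Big|\int u(\x,\tau)\{\Delta(\x,e^\tau)-g(\x,\tau)\}d\x\Big|d\tau\le C\int f_n^2\,d\x\int e^{\nu(s-M)}\min\{1,e^{-s/2}\}ds\le C\lambda^2\Nc.
\]
The same bound holds with $u_r$ in place of $u$. Since $\Delta\ge0$, monotone convergence and (\ref{eq:ug}) give
\begin{equation}
\iint u(\x,\tau)\Delta(\x,e^\tau)d\tau d\x\le(\beta\gamma+C\lambda^2)h\Nc.\label{eq:uD}
\end{equation}

\medskip\noindent{\it Step 4: the prior mass near $A$.}
Let $J=J(\x)=\max\{j\le n:\x\in A_j\}$. If $\tau\le Jh-M$, then $\sqrt\eta D(\x)\le\sqrt p\,e^{-M/2}$, and (\ref{eq:lip}) gives $\Delta(\x,e^\tau)\ge G/\beta-C\lambda^2$. The function $s\mapsto\int_{-\infty}^sf^2dt$ is convex and $K$ has mean zero. Therefore
\[
\int_{-\infty}^{Jh-M}u\,d\tau\ge\int_{-\infty}^{Jh-2M}f^2dt\ge h\sum_{j\le J}f_j^2-(2M+h)f_n^2.
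\]
By (\ref{eq:trace}), the integral of the right-hand side over $\x$ is at least $(1-CM\sqrt\lambda)h\Nc$. We use $\Delta\ge0$ on the remaining region and compare with (\ref{eq:uD}). For small $\lambda$ this gives
\[
(G/\beta-C\lambda^2)_+(1-CM\sqrt\lambda)\le\beta\gamma+C\lambda^2.
\]
Since $M\sqrt\lambda\to0$, it follows that $G\le\beta^3\gamma$ once $\lambda_0$ is small enough. This proves (\ref{eq:up}).\qed

\pf{Proof of Corollary \ref{cor:L}}Combine Theorem \ref{thm:main} with part (i) of Lemma \ref{lem:hardy}.\qed

\pf{Proof of Corollary \ref{cor:dim}}If either dimension of $A$ is at least $p-\delta$, then $\Lambda(A)\le(\delta\log2)^2/4$ by part (ii) of Lemma \ref{lem:hardy}. Theorem \ref{thm:main} gives $\Gc(A)\le\{1+o(1)\}\kappa\delta^2/8$, uniformly over such sets.

For the reverse inequality, let $m=\lceil\delta^{-1/2}\rceil$ and $r=\lceil2^{m(1-\delta)}\rceil$. As $\delta\to0$, we have $m\delta\to0$ and $1-r2^{-m}\sim m\delta\log2$. In particular, $r<2^m$ for small $\delta$. Let
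\[
A=\Big\{\sum_{i\ge1}z_i2^{-mi}:z_i\in\{0,\dots,r-1\}\Big\}\times\Rb^{p-1}.
\]
The first factor is a self-similar Cantor set of Hausdorff dimension $(\log_2r)/m\ge1-\delta$. Hence both dimensions of $A$ are at least $p-\delta$. If the generation of a cube is divisible by $m$, at most a fraction $r2^{-m}$ of its descendants $m$ generations later meet $A$. Thus
\[
L(A)\le m+\frac m{1-r2^{-m}}=\frac{1+o(1)}{\delta\log2}.
\]
The two parts of Lemma \ref{lem:hardy} give $\Lambda(A)\sim(\delta\log2)^2/4$, and so $\Gc(A)\sim\kappa\delta^2/8$.\qed

\pf{Proof of Corollary \ref{cor:N}}We use the following inequality of Fan, Taussky and Todd (1955): for all real $t_1,\dots,t_n$,
\begin{equation}
\sum_{j=1}^n\Big(\sum_{i=1}^jt_i\Big)^2\le C_n^2\sum_{i=1}^nt_i^2,\qquad C_n=\frac1{2\sin\{\pi/(4n+2)\}}\sim\frac{2n}\pi,\label{eq:FTT}
\end{equation}
with equality for a vector with positive entries.

First let $n=\lfloor(\log_2N)/p\rfloor$ and $A=\{0,\dots,2^n-1\}^p$. Every dyadic subcube of $[0,2^n)^p$ of side at least one meets $A$. Give the subcubes of side $2^{n-i}$ the value $d_Q=t_i$, $1\le i\le n$, where $(t_i)$ is the extremal vector. This shows that $\Lambda(A)\le C_n^{-2}$.

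Next let $A$ be any nonempty set of at most $N$ points, and now take $n=\lceil(\log_2N+2\log_2\log_2N)/p\rceil$. Fix $d\ne0$. Since $A$ is finite, $\Nc(d)<\infty$. For the same reason, $J=\max\{j:\x\in A_j\}$ is finite for almost every $\x$ at which some $d_j$ is positive. For $j\le J$, split $f_j$ into $f_{\min(j,J-n)}$ and the remainder. The first part satisfies
\[
\int\sum_{j\le J}f_{\min(j,J-n)}^2\,d\x\le(n+1)\sum_j\int_{A_{j+n}}f_j^2\,d\x\le(n+1)N2^{-np}\Nc(d),
\]
because $f_j$ is constant on each $Q\in\Dc_j$ and $|Q\cap A_{j+n}|\le N2^{-np}|Q|$. By (\ref{eq:FTT}), the remainder satisfies
\[
\int\sum_{J-n<j\le J}(f_j-f_{J-n})^2d\x\le C_n^2\Ec(d).
\]
Minkowski's inequality gives
\[
\sqrt{\Nc(d)}\le C_n\sqrt{\Ec(d)}+\sqrt{(n+1)N2^{-np}\Nc(d)}.
\]
Since $(n+1)N2^{-np}\to0$, we have $\Lambda(A)\ge\{1-o(1)\}C_n^{-2}$, uniformly in $A$.

For both choices of $n$, $C_n^{-2}\sim(\pi p\log2)^2/\{4(\log N)^2\}$. The result follows from Theorem \ref{thm:main}: its second assertion covers the sets with $\Lambda(A)<\lambda_0$, and by its first assertion $\Gc(A)$ is bounded away from zero on all other sets.\qed

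\end{document}
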